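\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Asymptotic Theory for\\ Realized GARCH-It\^o Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence rate and the asymptotic normality of the quasi-maximum likelihood estimator in the realized GARCH-It\^o model of \citet{song2021}. Two algebraic identities put the quasi-likelihood in quadratic form, with a matrix that is positive definite on the whole parameter space. The rate is read off from this form, and normality follows by completing the square. There is no separate consistency theorem, no score equation and no Hessian, and only second moments of the daily variables are used. The same argument covers the estimator that also uses option data. Several of the original assumptions turn out to be unnecessary.
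\end{abstract}

\section{Introduction}

Forecasts of daily volatility rest on two kinds of information. GARCH models \citep{engle1982,bollerslev1986} describe how volatility moves from one day to the next, while intraday prices measure its level within a day, even in the presence of noise and jumps \citep{zhang2006,fan2007}. \citet{shephard2010} and \citet{hansen2012} fed such measurements into the daily recursion, and \citet{kim2016} constructed a diffusion with GARCH dynamics at integer times. The realized GARCH-It\^o model of \citet{song2021} combines these ideas and allows jumps. Their main result, Theorems 1 and 2 of that paper, concerns the quasi-maximum likelihood estimator computed from $n$ days with about $m$ prices each. It converges at the rate $m^{-1/4}+n^{-1/2}$, and it is asymptotically normal when $n^2/m\to0$. Their Theorems 3 and 4 extend this to option data.

The established proofs of such results have two stages \citep{lee1994,berkes2003,francq2004}. The first obtains consistency from uniform convergence of the likelihood and an identification argument. The second expands the score equation, which requires the Hessian to converge and its limit to be nonsingular. \citet{song2021} follow this route. They use bounds in every $L_p$ for ratios of three orders of derivatives of the volatility filter to the filter itself, and they refer to \citet{kim2016} and to an online appendix for many steps. \citet{straumann2006} showed that a uniform ergodic theorem makes third derivatives unnecessary, but they retain both stages and the Hessian. So does the recent treatment of a network version of the model by \citet{song2026}.

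In this paper, we replace the two stages by a single expansion. Let $\delta=\theta-\theta_0$ be the parameter error, and let $g$ and $h$ be the filtered volatilities at $\theta$ and $\theta_0$. First, $g-h=\delta^Tx$ exactly, where $x$ is a geometrically weighted sum of past regressors. Second, the loss $\ell(g,y)=\log g+y/g$ satisfies
\begin{equation}\label{loss}
\ell(g,y)-\ell(h,y)=\kappa(g,h)(g-h)^2-\frac{(y-h)(g-h)}{gh},\qquad
\kappa(g,h)=\int_0^1\frac{t\,dt}{\{h+t(g-h)\}^2},
\end{equation}
for all $g,h>0$. To see this, integrate $\partial_s\ell(s,y)=(s-h)/s^2-(y-h)/s^2$ from $h$ to $g$. Third, $\kappa>0$, so the resulting matrix $E[\kappa\,xx^T]$ is positive definite at every $\theta$. A single linear independence argument thus does the work of both identification and nonsingularity. The only asymptotic tools are the uniform ergodic theorem and the martingale central limit theorem.

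The ingredients have precedents. Exact formulas for the difference of two filters are used for GARCH models by \citet{lee1994} and \citet{jensen2004}, and in system identification by \citet{ljung1977}. Identity \eqref{loss} is the Bregman decomposition of the Itakura--Saito loss; see \citet{banerjee2005}. Completing the square is the device of \citet{pollard1985}; see also \citet[Theorem 5.23]{vaart1998}. We use the ergodic theorem as \citet{straumann2006} do, and \citet{kim2022} exploit the linear structure of daily volatility in a related model. Our contribution is to combine the two identities into a global expansion, and to show that it survives measurement errors that are controlled only in $L_2$.

Section \ref{sec2} recalls the model and derives its daily dynamics. Section \ref{sec3} defines the estimators and states the four theorems, and Section \ref{sec4} concludes. The Appendix contains the proofs.

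\section{Realized GARCH-It\^o model}\label{sec2}

Let $B_t$ and $W_t$ be possibly correlated standard Brownian motions for a filtration $(\mathcal F_t)$. Let $\int_0^tL_s\,d\Lambda_s$ be a compound Poisson process for the same filtration, independent of them. Its intensity is $\lambda>0$, and its jump sizes satisfy $EL^2=\omega_L>0$ and $\Var(L^2)=\zeta^2<\infty$. For a day $i\ge1$ and $s\in[0,1]$, write
\[
I_i(s)=\int_{i-1}^{i-1+s}\sigma_t^2\,dt,\qquad
J_i(s)=\int_{i-1}^{i-1+s}L_t^2\,d\Lambda_t,\qquad
Z_i(s)=W_{i-1+s}-W_{i-1}.
\]

\begin{definition}[\citealp{song2021}]
In the realized GARCH-It\^o model, the log price solves $dX_t=\mu_t\,dt+\sigma_t\,dB_t+L_t\,d\Lambda_t$, and the adapted variance $\sigma_t^2\ge0$ solves
\begin{equation}\label{model}
\sigma_{i-1+s}^2=(1-s+\gamma s^2)\sigma_{i-1}^2+\gamma\omega_1s^2-\omega_2s+\alpha I_i(s)+\beta J_i(s)+\nu(1-s)Z_i(s)^2 .
\end{equation}
\end{definition}

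The integrated volatility and jump variation of day $i$ are $IV_i=I_i(1)$ and $J_i=J_i(1)$. Set
\begin{gather*}
p=\int_0^1e^{\alpha(1-s)}\{\gamma\omega_1s^2-\omega_2s+\beta\lambda\omega_Ls+\nu s(1-s)\}\,ds,\quad
q=\int_0^1e^{\alpha(1-s)}(1-s+\gamma s^2)\,ds,\\
k_c(s)=\nu\alpha^{-2}\big[\{\alpha(1-s)-1\}e^{\alpha(1-s)}+1\big],\qquad
k_J(s)=\beta\alpha^{-1}\big(e^{\alpha(1-s)}-1\big).
\end{gather*}
The parameter to be estimated is $\theta=(\omega^g,\alpha^g,\beta^g,\gamma)^T$, where
\[
\omega^g=(1-\gamma)p+q(\gamma\omega_1-\omega_2),\qquad \alpha^g=q\alpha,\qquad\beta^g=q\beta .
\]
Evaluating $p$ and $q$ gives formula (2.7) of \citet{song2021}. Part (a) below is their decomposition, which we reprove.

\begin{proposition}\label{prop1}
Let $\alpha,\beta,\gamma>0$, and let $h_i^*=p+q\sigma_{i-1}^2$ and $D_i=IV_i-h_i^*$.
\begin{enumerate}
\item[(a)] $h_i^*=E[IV_i\mid\mathcal F_{i-1}]$ and $h_{i+1}^*=\omega^g+\alpha^gIV_i+\beta^gJ_i+\gamma h_i^*$.
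\item[(b)] The pairs $(D_i,J_i)$ are i.i.d.\ with a finite, nonsingular covariance matrix. Also $ED_1=0$ and
\begin{equation}\label{varD}
ED_1^2=4\int_0^1k_c(s)^2s\,ds+\lambda(\omega_L^2+\zeta^2)\int_0^1k_J(s)^2\,ds .
\end{equation}
\end{enumerate}
\end{proposition}

\section{Parameter estimation}\label{sec3}

\subsection{The model set-up and realized volatility estimators}

The data cover $n$ days, with $m$ noisy prices per day on average. They yield estimators $RV_i$ of $IV_i$ and $JV_i$ of $J_i$, for example by the method of \citet{fan2007}. The sampling scheme and the noise matter only through Assumption \ref{ass1} below. A subscript $0$ on a parameter marks its true value, $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\|\cdot\|_2$ is the $L_2$ norm. Limits are taken as $m,n\to\infty$.

\subsection{Estimation from high-frequency data and low-frequency structure}

\subsubsection{Estimation procedure}

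\citet{song2021} use the filter
\begin{equation}\label{filter}
\hat h_1(\theta)=\frac{\omega^g+\beta^g\lambda\omega_L}{1-\alpha^g-\gamma},\qquad
\hat h_{i+1}(\theta)=\omega^g+\alpha^gRV_i+\beta^gJV_i+\gamma\hat h_i(\theta).
\end{equation}
Their estimator $\hat\theta^{GH}$ minimizes, over the parameter space $\Theta$, the scaled negative quasi-likelihood
\[
Q_n(\theta)=\frac1{2n}\sum_{i=1}^n\ell\big(\hat h_i(\theta),RV_i\big).
\]

\subsubsection{Asymptotic theory}

\begin{assumption}\label{ass1}~
\begin{enumerate}
\item[(a)] $\Theta$ consists of all $\theta$ with $\alpha^g+\gamma<1$ in a box $(\omega_l^g,\omega_u^g)\times(\alpha_l^g,\alpha_u^g)\times(\beta_l^g,\beta_u^g)\times(\gamma_l,\gamma_u)$ with finite positive endpoints, and $\theta_0\in\Theta$.
\item[(b)] The initial variance satisfies $E\sigma_0^4<\infty$.
\item[(c)] $\|RV_i-IV_i\|_2+\|JV_i-J_i\|_2\le Cm^{-1/4}$ for all $i$.
\item[(d)] For some $c\in(0,\omega_l^g]$, with probability tending to one, $\omega^g+\alpha^gRV_i+\beta^gJV_i\ge c$ for all $i\le n$ and $\theta\in\Theta$.
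\end{enumerate}
\end{assumption}

\begin{remark}\label{rem1}
Conditions (a)--(c) are contained in parts (a), (b) and (e) of Assumption 1 of \citet{song2021}. We do not need their moment conditions (d) and (f) or their stationarity condition (g).

Our (d) makes explicit the positivity that is presupposed in taking $\log\hat h_i(\theta)$. It holds whenever $RV_i,JV_i\ge0$, and taking positive parts preserves (c). It also follows from (c) alone when $n^2/m\to0$, because then
\[
E\max_{i\le n}\big(|RV_i-IV_i|^2+|JV_i-J_i|^2\big)\le Cnm^{-1/2}\to0 .
\]
For larger $n$, some such convention is needed to define the estimator. Indeed, (c) allows $RV_i$ to equal a large negative constant on a proportion $m^{-1/2}$ of the days, which can make even $\hat h_i(\theta_0)$ negative.
\end{remark}

The limiting covariance involves the stationary version of the filter. Extend $(D_i,J_i)$ to $i\le0$ by i.i.d.\ copies independent of everything else. With $\pi=\alpha_0^g+\gamma_0$, define for $i\in\mathbb Z$
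\begin{equation}\label{stat}
\begin{gathered}
h_i=\sum_{k\ge1}\pi^{k-1}(\omega_0^g+\alpha_0^gD_{i-k}+\beta_0^gJ_{i-k}),\qquad V_i=h_i+D_i,\\
h_i(\theta)=\sum_{k\ge1}\gamma^{k-1}(\omega^g+\alpha^gV_{i-k}+\beta^gJ_{i-k}).
\end{gathered}
\end{equation}
Lemma \ref{lem1} shows that $h_i(\theta_0)=h_i$. Let $\dot h_i$ be the gradient of $h_i(\theta)$ at $\theta_0$.

\begin{theorem}\label{thm1}
Let Assumption \ref{ass1} hold. Then $Q_n$ has a minimizer in $\Theta$ with probability tending to one, and any choice of minimizer satisfies
\[
|\hat\theta^{GH}-\theta_0|=O_p\big(m^{-1/4}+n^{-1/2}\big).
\]
\end{theorem}

\begin{theorem}\label{thm2}
Let Assumption \ref{ass1} (a)--(c) hold and let $n^2/m\to0$. Then
\[
\sqrt n\,(\hat\theta^{GH}-\theta_0)\overset d\to N\big(0,B^{-1}A^{GH}B^{-1}\big),
\]
where $A^{GH}=\tfrac14E(D_1^2)\,E\big[h_1^{-4}\dot h_1\dot h_1^T\big]$, and $B=\tfrac12E\big[h_1^{-2}\dot h_1\dot h_1^T\big]$ is positive definite.
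\end{theorem}

\begin{remark}
By \eqref{varD}, these are the matrices of \citet{song2021}, with their $M_t^2$ averaged to $\zeta^2$. The $h_1(\theta)$ in their formulas has to be read as the stationary filter, since the deterministic starting value would give $B$ rank one.
\end{remark}

\subsection{Estimation with additional option data}

\subsubsection{Estimation procedure}

Suppose that options supply a further measurement $NV_{i-1}=b_0+a_0h_i^*+e_i$. Write $v$ for the error variance $\sigma_e^2$, and let $\phi=(\theta^T,a,b,v)^T$. The joint estimator $\hat\phi^{GHO}$ of \citet{song2021} minimizes, over the parameter space $\Phi$,
\[
Q_n^O(\phi)=Q_n(\theta)+\frac1{2n}\sum_{i=1}^n\ell\Big(v,\big\{NV_{i-1}-b-a\hat h_i(\theta)\big\}^2\Big).
\]

\subsubsection{Asymptotic theory}

\begin{assumption}\label{ass2}~
\begin{enumerate}
\item[(a)] $\phi_0\in\Phi=\Theta\times(a_l,a_u)\times(b_l,b_u)\times(v_l,v_u)$, with finite positive endpoints.
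\item[(b)] The $e_i$ are martingale differences with conditional variance $v_0$ and $\sup_iEe_i^4<\infty$. They are independent of the price process and its volatility.
\item[(c)] The sequence $(e_i)$ is stationary and ergodic.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm3}
Let Assumptions \ref{ass1} and \ref{ass2} (a)--(b) hold. Then $Q_n^O$ has a minimizer in $\Phi$ with probability tending to one, and any choice of minimizer satisfies
\[
|\hat\phi^{GHO}-\phi_0|=O_p\big(m^{-1/4}+n^{-1/2}\big).
\]
\end{theorem}

\begin{theorem}\label{thm4}
Let Assumptions \ref{ass1} (a)--(c) and \ref{ass2} hold and let $n^2/m\to0$. Then
\[
\sqrt n\,(\hat\phi^{GHO}-\phi_0)\overset d\to N\big(0,(B^{GHO})^{-1}A^{GHO}(B^{GHO})^{-1}\big),
\]
where, with $\dot f_1=(a_0\dot h_1^T,h_1,1)^T$,
\begin{align*}
A^{GHO}&=\diag(A^{GH},0_{3\times3})+E\begin{pmatrix}\dot f_1\dot f_1^T/v_0&\dot f_1e_1^3/(2v_0^3)\\ \dot f_1^Te_1^3/(2v_0^3)&(e_1^2-v_0)^2/(4v_0^4)\end{pmatrix},\\
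B^{GHO}&=\diag(B,0_{3\times3})+\diag\big(E[\dot f_1\dot f_1^T]/v_0,\ 1/(2v_0^2)\big).
\end{align*}
\end{theorem}

\begin{remark}
\citet{song2021} speak simply of the variance of the martingale differences $e_i$. We read this as the conditional variance, as does their proof when it applies a martingale limit theorem to $e_i^2-v_0$. Theorem \ref{thm3} would fail under the unconditional reading. If the $e_i$ are independent random signs multiplied by one two-valued random scale $\tau$, with $\tau^2\in(v_l,v_u)$, then conditioning on $\tau$ shows that the estimator of $v$ tends to $\tau^2$ instead of $E\tau^2$.
\end{remark}

\section{Conclusion}\label{sec4}

The quasi-likelihood of the realized GARCH-It\^o model has a quadratic representation whose matrix is positive definite throughout the parameter space. Existence, the convergence rate and asymptotic normality of both estimators follow from it. Second moments suffice because the innovation $D_i$ is independent of the past. When the size of the innovation grows with the level of volatility, as in the classical GARCH model, the two identities still hold but our moment bounds do not apply directly. We leave that case open.

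\appendix
\section{Appendix}

Constants $C$ do not depend on $i$, $m$, $n$ or the parameter, and all $o_p$ and $O_p$ terms are uniform in the parameter. We use two standard theorems.
\begin{enumerate}
\item[(U)] Let $(f_i)$ be a stationary ergodic sequence of continuous, vector-valued random functions on a compact subset of $\mathbb R^d$, with $E\sup|f_1|<\infty$. Then $Ef_1$ is continuous, and $n^{-1}\sum_{i\le n}f_i\to Ef_1$ uniformly, almost surely (\citealp{rao1962}; \citealp[Theorem 2.7]{straumann2006}).
\item[(M)] If $(\xi_i)$ are stationary, ergodic, square-integrable martingale differences in $\mathbb R^d$, then $n^{-1/2}\sum_{i\le n}\xi_i\overset d\to N(0,E\xi_1\xi_1^T)$ (\citealp{billingsley1961}, with the Cram\'er--Wold device).
\end{enumerate}

\subsection{Proof of Proposition \ref{prop1}}

Equation \eqref{model} is a linear differential equation $I_i'=\alpha I_i+F$ with $I_i(0)=0$, where $F$ collects the other terms. Hence $IV_i=\int_0^1e^{\alpha(1-s)}F(s)\,ds$. Subtracting $h_i^*$ and integrating by parts,
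\begin{align*}
D_i&=\int_0^1e^{\alpha(1-s)}\big[\nu(1-s)\{Z_i(s)^2-s\}+\beta\{J_i(s)-\lambda\omega_Ls\}\big]\,ds\\
&=2\int_0^1k_c(s)Z_i(s)\,dZ_i(s)+\int_0^1k_J(s)\,d\{J_i(s)-\lambda\omega_Ls\}.
\end{align*}
So $(D_i,J_i)$ is a fixed function of the increments of day $i$, it is independent of $\mathcal F_{i-1}$, and $ED_i=0$. By the It\^o isometry,
\[
\Var(d_1D_i+d_2J_i)=4d_1^2\int_0^1k_c(s)^2s\,ds+\lambda(\omega_L^2+\zeta^2)\int_0^1\{d_1k_J(s)+d_2\}^2\,ds .
\]
This is positive for $(d_1,d_2)\ne0$, because $k_J$ is not constant. For the recursion in (a), put $s=1$ in \eqref{model}, multiply by $q$ and add $p$. \qed

\subsection{Proof of Theorem \ref{thm1}}

On the compact convex set $\overline\Theta$ we have $\gamma\le\bar\gamma:=1-\alpha_l^g<1$. Fix $\rho$ with $\max(\pi,\bar\gamma)<\rho<1$. Put $\delta=\theta-\theta_0$ and
\[
z_i=(1,V_i,J_i,h_i)^T,\qquad x_i(\theta)=\sum_{k\ge1}\gamma^{k-1}z_{i-k},\qquad G_i=1+\sum_{k\ge1}\rho^k|z_{i-k}| .
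\]
These sequences are stationary and ergodic, being functions of an i.i.d.\ sequence. The functions $h_i(\theta)$ and $x_i(\theta)$ and their first derivatives are bounded on $\overline\Theta$ by $CG_i$, and $EG_i^2<\infty$. They and $G_i$ depend only on days before $i$, so they are independent of $(D_i,J_i)$.

By Proposition \ref{prop1} and \eqref{stat},
\begin{equation}\label{couple}
IV_i-V_i=h_i^*-h_i=\pi^{i-1}(h_1^*-h_1).
\end{equation}
This tends to zero, $IV_i\ge0$, and the law of $V_i$ does not depend on $i$. Therefore $V_i\ge0$ and $h_i(\theta)\ge\omega_l^g\ge c$ almost surely.

\begin{lemma}\label{lem1}
For every $\theta\in\overline\Theta$, we have $h_i(\theta)-h_i=\delta^Tx_i(\theta)$, and no vector $d\neq0$ satisfies $d^Tx_1(\theta)=0$ almost surely. In particular, $h_i(\theta_0)=h_i$ and $\dot h_i=x_i(\theta_0)$.
\end{lemma}

\begin{proof}
Since $\theta_0^Tz_j=h_{j+1}$, the first claim is the telescoping sum
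\[
h_i(\theta)-\delta^Tx_i(\theta)=\sum_{k\ge1}\gamma^{k-1}(h_{i-k+1}-\gamma h_{i-k})=h_i .
\]
If $d^Tx_1(\theta)=0$ almost surely, then by stationarity
\[
0=d^T\{x_2(\theta)-\gamma x_1(\theta)\}=d^Tz_1=d_1+(d_2+d_4)h_1+d_2D_1+d_3J_1 .
\]
The variable $h_1$ is independent of $(D_1,J_1)$. By Proposition \ref{prop1} (b), this pair has a nonsingular covariance matrix and $\Var(h_1)>0$. Hence $d=0$.
\end{proof}

We now write the same identity for the observed filter. On the exceptional event in Assumption \ref{ass1} (d), replace all $(RV_i,JV_i)$ by $(IV_i,J_i)$. This preserves (c), so we may assume that the bound in (d) always holds.

The starting value $\hat h_1(\theta)$ may be unbounded on $\Theta$, so we first cap it. Let $\tilde h_i(\theta)\ge c$ follow the recursion \eqref{filter} from $\tilde h_1(\theta)=\min\{\hat h_1(\theta),2\hat h_1(\theta_0)\}$, and let $\tilde Q_n$ be the corresponding criterion. The cap is inactive on a fixed closed ball $\mathcal N\subset\Theta$ centered at $\theta_0$, so $\tilde Q_n=Q_n$ there. As $\tilde h_1$ is bounded on $\Theta$ and smooth on $\mathcal N$, we can write $\tilde h_1(\theta)-\tilde h_1(\theta_0)=\delta^T\tilde x_1(\theta)$ with $\tilde x_1$ bounded. Set
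\[
\tilde z_i=\big(1,RV_i,JV_i,\tilde h_i(\theta_0)\big)^T,\qquad\tilde x_{i+1}(\theta)=\tilde z_i+\gamma\tilde x_i(\theta).
\]
Subtracting the recursions at $\theta$ and $\theta_0$ gives, by induction,
\begin{equation}\label{secant}
\tilde h_i(\theta)-\tilde h_i(\theta_0)=\delta^T\tilde x_i(\theta).
\end{equation}

All approximation errors are controlled by one quantity,
\begin{equation}\label{Delta}
\Delta_i=|h_i^*-h_i|+|\tilde z_i-z_i|+\sup_\Theta|\tilde x_i-x_i|,\qquad\|\Delta_i\|_2\le C(m^{-1/4}+\rho^i).
\end{equation}
Indeed, this bound holds for $h_i^*-h_i$, $RV_i-V_i$ and $JV_i-J_i$ by \eqref{couple} and Assumption \ref{ass1} (b)--(c). By summing a geometric series, it passes from $w_i$ to $u_i$ whenever $|u_{i+1}|\le\bar\gamma|u_i|+|w_i|$ and $\|u_1\|_2\le C$. Apply this first to $u_i=\tilde h_i(\theta_0)-h_i$ and then to $u_i=\sup_\Theta|\tilde x_i-x_i|$. Lemma \ref{lem1} and \eqref{secant} also give $|\tilde h_i(\theta)-h_i(\theta)|\le C\Delta_i$.

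\begin{lemma}\label{lem2}
Let $r_n=m^{-1/4}+n^{-1}$. Uniformly over $\theta\in\Theta$,
\begin{equation}\label{key}
\tilde Q_n(\theta)-\tilde Q_n(\theta_0)=\tfrac12\delta^T\{H(\theta)+o_p(1)\}\delta-\delta^T\{S_n+O_p(r_n)\},
\end{equation}
where
\[
H(\theta)=E\big[\kappa(h_1(\theta),h_1)\,x_1(\theta)x_1(\theta)^T\big],\qquad S_n=\frac1{2n}\sum_{i=1}^n\frac{D_i\dot h_i}{h_i^2}.
\]
Moreover, $H$ is continuous and positive definite on $\overline\Theta$, $H(\theta_0)=B$, and $S_n=O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
By \eqref{loss} and \eqref{secant}, the left side of \eqref{key} is exactly
\[
\frac12\,\delta^T\bigg[\frac1n\sum_{i=1}^n\kappa\big(\tilde h_i(\theta),\tilde h_i(\theta_0)\big)\tilde x_i\tilde x_i^T\bigg]\delta
-\delta^T\bigg[\frac1{2n}\sum_{i=1}^n\frac{\{RV_i-\tilde h_i(\theta_0)\}\tilde x_i}{\tilde h_i(\theta)\tilde h_i(\theta_0)}\bigg].
\]
We replace the two brackets by
\[
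H_n(\theta)=\frac1n\sum_{i=1}^n\kappa(h_i(\theta),h_i)\,x_i(\theta)x_i(\theta)^T,\qquad
S_n(\theta)=\frac1{2n}\sum_{i=1}^n\frac{D_ix_i(\theta)}{h_i(\theta)h_i}.
\]
The functions $\kappa(g,h)$ and $1/(gh)$ are bounded and Lipschitz on $[c,\infty)^2$, and $|RV_i-\tilde h_i(\theta_0)-D_i|\le2\Delta_i$. So the $i$th summands change by at most
\[
C\big\{\Delta_i(G_i+\Delta_i)+G_i^2\min(1,\Delta_i)\big\}\qquad\text{and}\qquad C\Delta_i\big(G_i+\Delta_i+|D_i|G_i\big),
\]
respectively. By independence, $|D_i|G_i\in L_2$. By the Cauchy--Schwarz inequality and \eqref{Delta}, the averages of all these terms are $O_p(r_n)$, except possibly that of $G_i^2\min(1,\Delta_i)$. This last term is at most $K^2\Delta_i+G_i^2\mathbf 1\{G_i>K\}$ for every $K$, so its average tends to zero in $L_1$. The two replacements thus cost $o_p(1)$ and $O_p(r_n)$.

By (U), $H$ is continuous and $H_n=H+o_p(1)$. The derivative of the $i$th summand of $S_n(\theta)$ has mean zero and is bounded by $C|D_i|G_i^2$, which is integrable by independence. By (U) again, the derivative of $S_n(\theta)$ is $o_p(1)$. Hence $S_n(\theta)=S_n+o_p(1)\delta$, which proves \eqref{key}.

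Positive definiteness follows from $\kappa>0$ and Lemma \ref{lem1}, and $H(\theta_0)=B$ because $\kappa(h,h)=1/(2h^2)$. Finally, the summands of $S_n$ are stationary, square-integrable martingale differences, so $E|S_n|^2\le C/n$.
\end{proof}

The next lemma removes the cap. If $\alpha_u^g+\gamma_u<1$, then $\hat h_1$ is already bounded and neither the cap nor the lemma is needed.

\begin{lemma}\label{lem3}
$Q_n\ge\tilde Q_n-o_p(1)$ uniformly on $\Theta$.
\end{lemma}

\begin{proof}
Let $T=C\max_{i\le n}(G_i+|D_i|+\Delta_i)\ge1$, with $C$ large. The maximum of $n$ identically distributed integrable variables is $o_p(n)$, and $\sum_{i\le n}E\Delta_i^2=o(n)$. Hence $T^2=o_p(n)$.

We have $\hat h_i(\theta)=\tilde h_i(\theta)+s_i$ with $s_i=\gamma^{i-1}s_1$, and we may suppose $s_1>0$. Removing the cap lowers the $i$th loss by
\[
\frac{RV_i\,s_i}{\tilde h_i(\tilde h_i+s_i)}-\log\Big(1+\frac{s_i}{\tilde h_i}\Big)\le\min\{Ts_i,\ T-\log s_i\}.
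\]
Since $s_{i+1}\le\bar\gamma s_i$, the indices with $s_i\le1$ contribute at most $CT$ in total. At most $CT$ indices have $1<s_i\le e^T$, and each contributes at most $T$. The other contributions are negative. Thus $\tilde Q_n-Q_n\le CT^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{lem2} and compactness of $\overline\Theta$, there are $c_0>0$ and $R_n=O_p(m^{-1/4}+n^{-1/2})$ such that, with probability tending to one,
\[
\tilde Q_n(\theta)-\tilde Q_n(\theta_0)\ge c_0|\delta|^2-R_n|\delta|\qquad\text{for all }\theta\in\Theta .
\]
Together with Lemma \ref{lem3}, this shows that $Q_n>Q_n(\theta_0)$ everywhere outside $\mathcal N$, with probability tending to one. Then $Q_n$ attains its minimum, and every minimizer lies in $\mathcal N$, where $Q_n=\tilde Q_n$. At a minimizer the left side above is at most zero, so $|\delta|\le R_n/c_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

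By Remark \ref{rem1}, Theorem \ref{thm1} applies. Now $r_n=o(n^{-1/2})$, so both $\hat\delta=\hat\theta^{GH}-\theta_0$ and $\delta^*=B^{-1}S_n$ are $O_p(n^{-1/2})$. With probability tending to one, $\theta_0+\hat\delta$ and $\theta_0+\delta^*$ lie in $\mathcal N$. Evaluate \eqref{key} at these two points, use the continuity of $H$, and subtract:
\[
0\ge Q_n(\theta_0+\hat\delta)-Q_n(\theta_0+\delta^*)=\tfrac12(\hat\delta-\delta^*)^TB(\hat\delta-\delta^*)+o_p(n^{-1}).
\]
Therefore $\sqrt n\,\hat\delta=B^{-1}\sqrt n\,S_n+o_p(1)$. By (M) and the independence of $D_i$ from the past, $\sqrt n\,S_n\overset d\to N(0,A^{GH})$. \qed

\subsection{Proof of Theorem \ref{thm3}}

The final argument for Theorem \ref{thm1} used only Lemmas \ref{lem2} and \ref{lem3}. It suffices to extend these to $Q_n^O$ and its capped version.

\emph{The expansion.} Let $d$ consist of the first six coordinates of $\phi-\phi_0$, and put
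\[
\tilde e_i=NV_{i-1}-b_0-a_0\tilde h_i(\theta_0),\quad
\tilde y_i=\big(a\tilde x_i(\theta)^T,\tilde h_i(\theta_0),1\big)^T,\quad
y_i=\big(ax_i(\theta)^T,h_i,1\big)^T .
\]
By \eqref{secant}, the capped residual at $\phi$ is $\tilde e_i-d^T\tilde y_i$. By \eqref{loss}, the $i$th option loss at $\phi$ minus that at $\phi_0$ equals
\[
\frac{(d^T\tilde y_i)^2}{v}+\kappa(v,v_0)(v-v_0)^2-\frac{2\tilde e_i\,d^T\tilde y_i}{v}-\frac{(\tilde e_i^2-v_0)(v-v_0)}{vv_0}.
\]
We have $|\tilde e_i-e_i|+|\tilde y_i-y_i|\le C\Delta_i$. Dropping the tildes therefore changes $\tilde y_i\tilde y_i^T$, $\tilde e_i\tilde y_i$ and $\tilde e_i^2$ by at most $C\Delta_i(G_i+|e_i|+\Delta_i)$, whose average is $O_p(r_n)$. By (U) and Lemma \ref{lem2}, the matrix of the full quadratic part converges uniformly to the continuous matrix
\[
H^O(\phi)=\diag\big(H(\theta),0_{3\times3}\big)+\diag\big(E[y_1y_1^T]/v,\ \kappa(v,v_0)\big).
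\]
It is positive definite on $\overline\Phi$. Indeed, a null vector $u$ has $u_1=\dots=u_4=u_7=0$. Then $u_5h_1+u_6=0$ almost surely, and $\Var(h_1)>0$ forces $u=0$.

The option data contribute $n^{-1}\sum_i\xi_i(\phi)$ to the coefficient of the linear part, where
\[
\xi_i(\phi)=\big(e_iy_i^T/v,\ (e_i^2-v_0)/(2vv_0)\big)^T .
\]
This contribution is a linear combination of $n^{-1}\sum_i(e_i^2-v_0)$ and of the coordinates of $n^{-1}\sum_ie_iz_{i-k}$, $k\ge0$. Each of these averages has orthogonal terms, so its $L_2$ norm is at most $Cn^{-1/2}$. The coefficients are $1/(2vv_0)$, $1/v$ and $a\gamma^{k-1}/v$ for $k\ge1$, whose suprema and Lipschitz constants on $\Phi$ are summable. Thus $n^{-1}\sum_i\xi_i(\phi)$ and its Lipschitz constant are both $O_p(n^{-1/2})$. This proves \eqref{key} for the capped joint criterion, with $\delta=\phi-\phi_0$, with $H^O$ in place of $H$, and with $S_n$ replaced by
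\[
S_n^O=(S_n^T,0,0,0)^T+\frac1n\sum_{i=1}^n\xi_i(\phi_0)=O_p(n^{-1/2}).
\]

\emph{The cap.} Add $C\max_{i\le n}|e_i|=O_p(n^{1/4})$ to $T$ in Lemma \ref{lem3}, so that $T$ also bounds every capped residual. Removing the cap lowers the $i$th squared residual by at most $as_i(2T-as_i)$. This is positive only when $as_i<2T$, and by geometric decay such terms sum to at most $CT^2=o_p(n)$. \qed

\subsection{Proof of Theorem \ref{thm4}}

At $\phi_0$ we have $y_1=\dot f_1$ and $H^O=B^{GHO}$. Completing the square as for Theorem \ref{thm2} gives
\[
\sqrt n\,(\hat\phi^{GHO}-\phi_0)=(B^{GHO})^{-1}\sqrt n\,S_n^O+o_p(1).
\]
The summands of $S_n^O$ are square-integrable martingale differences for the filtration generated by $(D_i,J_i)$ and $(e_i)$. They are stationary and ergodic, because the product of an ergodic system and a mixing one, here an i.i.d.\ sequence, is ergodic \citep[Section 2.6]{petersen1983}. Since $D_i$ is centered and independent of $(e_i,h_i,\dot h_i)$, the two parts of each summand are uncorrelated. Its covariance matrix is therefore
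\[
\diag(A^{GH},0_{3\times3})+E\big[\xi_1(\phi_0)\xi_1(\phi_0)^T\big]=A^{GHO},
\]
and (M) completes the proof. \qed

\end{document}
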